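\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\An}{An}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{A short consistency proof for causal structure learning with some hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frot, Nandy and Maathuis proved that a low-rank plus sparse decomposition, followed by greedy equivalence search, consistently estimates the Markov equivalence class of a sparse directed acyclic graph confounded by a few pervasive hidden variables. Their result covers sub-Gaussian and transelliptical data, under conditions on identifiability, sample size, signal strength and the degrees reached by an oracle search. We give a short direct proof under their assumptions and with their rates. One fixed-point argument replaces the consistency theorem of Chandrasekaran, Parrilo and Willsky, and an exchange of two consecutive nodes in an ordering replaces Chickering's proof of Meek's conjecture.
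\end{abstract}

\maketitle

\section{Introduction}

A few hidden variables that act on many observed ones can make nearly all observed variables conditionally dependent, even when the causal directed acyclic graph (DAG) among them is sparse. The LRpS+GES estimator of Frot, Nandy and Maathuis \cite{FNM} deals with this in two stages. It splits the estimated precision matrix into a low-rank and a sparse part (LRpS), and runs greedy equivalence search (GES) on the inverse of the sparse part. The main result of \cite{FNM} gives an entrywise rate for the first stage and consistency of the second. It requires an identifiable decomposition, a dimension of order at most $n^{1-a}$ for some $a>0$, sparsity, and lower bounds on the relevant eigenvalues and partial correlations.

The original proof rests on three substantial pieces of work: the algebraic consistency of LRpS \cite{CPW}, the high-dimensional analysis of GES \cite{NHM} and, through the latter, the proof of Meek's conjecture \cite{Chickering}. In this paper we prove the result without invoking any of them. Three observations make this possible.

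First, the optimality condition for the low-rank part can be written as an equation in one fixed linear space. Brouwer's theorem then produces the LRpS solution directly, with no auxiliary optimisation problems and no perturbation theory for tangent spaces. Second, a relative error bound in the positive semi-definite order passes to all marginals, so it controls all partial correlations at once. Third, if the backward phase of GES stopped at a wrong class, we could exchange two consecutive nodes and bring a topological ordering closer to a causal one without leaving that class. This cannot go on for ever.

Apart from Brouwer's theorem, we use only the textbook facts about DAGs and the two concentration inequalities stated in the next section.

\section{Preliminaries}

\subsection{Graphical Models Terminology}\label{sec:graphs}

We write $\pa_{\cH}(j)$ for the parents of $j$ in a DAG $\cH$, and $\An(U)$ for a set $U$ together with its ancestors. DAGs with the same d-separations are \emph{equivalent}, and an equivalence class is represented by its CPDAG. The \emph{moral graph} is formed by joining all parents of a common child and dropping directions. We need the following standard facts \cite{LDLL,VP}.
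\begin{itemize}
\item[(G1)] Nodes $i,j$ are d-connected given $U$ if and only if a path avoiding $U$ joins them in the moral graph of the subgraph induced by $\An(U\cup\{i,j\})$.
\item[(G2)] An edge $v\to w$ is \emph{covered} if $\pa(w)=\pa(v)\cup\{v\}$. Reversing it preserves the skeleton and v-structures, and so gives an equivalent DAG.
\item[(G3)] Fix a topological ordering of $\cH$. A distribution satisfies all d-separations of $\cH$ if and only if each variable is independent of its other predecessors given its parents.
\end{itemize}

\subsection{Background on Covariance and Rank Correlation Estimates}\label{sec:conc}

Consider $n\ge2$ independent copies of $X\in\mathbb{R}^p$, and let $0<u<1$. If $X$ is centred and sub-Gaussian with covariance $\Sigma$, then with probability at least $1-2u$ the sample covariance satisfies
\[
\norm{\hat\Sigma^{samp}-\Sigma}_2\le c\,(f+f^2),\qquad f^2=(p+\log(1/u))/n,
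\]
where $c$ depends only on the sub-Gaussian norm \cite[Remark 5.40]{Vershynin}.

The vector $X$ is \emph{transelliptical} with latent correlation matrix $\Sigma$ if strictly increasing transformations of its coordinates make it elliptical with correlation matrix $\Sigma$ and continuous marginals. Let $\hat\tau$ be the sample Kendall matrix and $\hat\Sigma^\tau=\sin(\frac\pi2\hat\tau)$, entrywise. With probability at least $1-2u$,
\[
\norm{\hat\Sigma^{\tau}-\Sigma}_2\le c\,(\norm{\Sigma}_2^{1/2}f+f^2),\qquad f^2=p\log(2p/u)/n,
\]
where $c$ is absolute \cite[Theorems 2.2 and 2.3]{WZ}.

\section{Problem Statement and Previous Work}

\subsection{Setup and Notations}

We observe $n$ independent copies of $X_O\in\mathbb{R}^p$, $p\ge2$, which is part of a vector $(X_O,X_H)$. Let $K=K_O$ be the observed block of the joint precision matrix (the inverse latent correlation matrix in the transelliptical case), and put
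\[
L=K_{OH}K_H^{-1}K_{HO}\succeq0,\qquad \Sigma=(K-L)^{-1}\succ0 .
\]
The two models of \cite{FNM} enter only through the following properties.
\begin{description}
\item[(Setting 1)] $X_O$ is centred and sub-Gaussian with covariance $\Sigma$. We set $\epsilon_n=\sqrt{p/n}$.
\item[(Setting 2)] $X_O$ is transelliptical with latent correlation matrix $\Sigma$. We set $\epsilon_n=\sqrt{p\log p/n}$.
\end{description}
In both, the target is the CPDAG $\mathcal{C}$ of a DAG $\cG$ that is a perfect map for the observed variables given the hidden ones. As in \cite[Section 3.2]{FNM}, this is taken to mean that the partial correlations of $K^{-1}$ satisfy
\begin{equation}\label{eq:faith}
\rho_{ij|U}=0\iff i\text{ and }j\text{ are d-separated by }U\text{ in }\cG .
\end{equation}

The norms $\norm\cdot_1$ and $\norm\cdot_\infty$ are entrywise, $\norm\cdot_2$ is the spectral norm and $\norm\cdot_*$ the nuclear norm. Let $P$ be the orthogonal projector onto the range of $L$, let $Q=I-P$, and let $\sigma$ be the smallest non-zero eigenvalue of $L$ ($\sigma=\infty$ if $L=0$). Let $\Omega$ consist of the symmetric matrices that vanish wherever $K$ does, and $T$ of the symmetric $N$ with $QNQ=0$. The orthogonal projections onto these spaces are $\cP_\Omega$ and $\cP_T$. Since $\cP_TX=X-QXQ$, we have $\norm{\cP_TX}_2\le2\norm{X}_2$. The sparsity and incoherence parameters $\mu=\mu(K)$ and $\xi=\xi(L)$ of \cite{CPW} are used only through the inequalities
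\begin{equation}\label{eq:muxi}
\norm{D}_2\le\mu\norm{D}_\infty\quad(D\in\Omega),\qquad \norm{N}_\infty\le\xi\norm{N}_2\quad(N\in T),
\end{equation}
and $1\le\mu\le q_n'$, where $q_n'$ is the largest number of non-zero entries in a row of $K$. Finally, $\cI X=\Sigma X\Sigma$ is the Fisher information operator.

\subsection{The Estimators}

In Setting 1, let $\hat\Sigma=\hat\Sigma^{samp}$. In Setting 2, let $\hat\Sigma$ be the correlation matrix nearest to $\hat\Sigma^\tau$ in Frobenius norm. The first stage returns any minimiser $(\hat K,\hat L)$ of
\[
\Phi(S,B)=\tr\big((S-B)\hat\Sigma\big)-\log\det(S-B)+\eta\big(\gamma\norm{S}_1+\tr B\big)
\]
over symmetric matrices with $S-B\succ0$ and $B\succeq0$. Minimisers exist because the sublevel sets are compact.

The second stage applies GES with penalty $\lambda$ to $\hat K^{-1}$. Write $v_{j|U}$ for the residual variance of variable $j$ given $U$ under $K^{-1}$, and
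\[
g_{ij|U}=-\tfrac12\log(1-\rho_{ij|U}^2)=\tfrac12\log\big(v_{j|U}/v_{j|U\cup\{i\}}\big).
\]
Hats denote the same quantities under $\hat K^{-1}$. Adding $i\to j$ to a DAG in which $j$ has parent set $U$ improves the penalised Gaussian likelihood score by $\hat g_{ij|U}-\lambda$, and the reverse deletion improves it by $\lambda-\hat g_{ij|U}$. Starting from the empty graph, the forward phase repeatedly makes the best improving addition to any DAG in the current class, until none is left. The backward phase then does the same with deletions and returns $\hat{\mathcal{C}}$.

A \emph{$\delta$-optimal oracle forward phase} \cite{NHM} uses $K^{-1}$ in place of $\hat K^{-1}$ and may make any improving addition that is within $\delta$ of the best one. Our proof applies whether this gap is measured in $|\rho|$ or in the score.

\subsection{Previous Work}

Entrywise bounds for LRpS originate in \cite{CPW}, where the tangent space of the low-rank matrices is followed as it turns. Related analyses under irrepresentability conditions treat extremal \cite{ET} and robust \cite{PS} variants. Other arguments give Frobenius bounds \cite{MEH} or concern a different estimator \cite{RZ}. We keep the two norms of \cite{CPW} and their way of bounding cross terms. Combining a primal--dual witness with Brouwer's theorem is the method of Ravikumar et al.\ \cite{RWRY} for the graphical lasso, and our task is to make the low-rank constraint fit it. Lemma \ref{lem:crude} is a null-space argument of the kind used in \cite{HKZ}.

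For GES, the idea of identifying the sample run with a $\delta$-optimal oracle run is due to \cite{NHM}. Lemma \ref{lem:graph} is due to Chickering \cite{Chickering}, and we contribute only the short proof of its second part. His proof transforms the smaller of two DAGs into the larger, while Chickering and Meek \cite{CM} locate an edge to reverse or delete in the larger. Closest to our argument are the algorithms of Matzkevich and Abramson \cite{MA}, as corrected by Pe\~na \cite{Pena}, which sort an ordering of the true DAG into a target ordering by covering and reversing edges. We sort in the opposite direction, and (G1) shows that the edges we meet are already covered. The graphs $\cG_\pi$ below also underlie permutation-based searches \cite{SWU}.

\section{Theoretical Results}

All model parameters may depend on $n$, and we mostly suppress this index. The following are Theorems 4.1 and 4.2 of \cite{FNM} (arXiv numbering). They are proved together in Appendix \ref{app}.

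\begin{theorem}\label{th1}
In Setting 1, assume \eqref{eq:faith}, (A1), (A2), (A6) and (A6'). Then $\gamma$ and $\eta_n$ can be chosen so that $\norm{\hat K-K}_\infty=O_P(\sqrt{p_n/n})$. If (A3)--(A5) also hold, then $\lambda_n$ can be chosen so that $\mathbb{P}(\hat{\mathcal{C}}=\mathcal{C})\to1$.
\end{theorem}

\begin{theorem}\label{th2}
In Setting 2, assume \eqref{eq:faith}, (A1), (A2) and (A6). Then $\gamma$ and $\eta_n$ can be chosen so that $\norm{\hat K-K}_\infty=O_P(\sqrt{p_n\log p_n/n})$. If (A3)--(A5) also hold, then $\lambda_n$ can be chosen so that $\mathbb{P}(\hat{\mathcal{C}}=\mathcal{C})\to1$.
\end{theorem}

We keep the labels of \cite{FNM} and list only the part of each assumption that we use.
\begin{description}
\item[(A1)] There are $\alpha,\beta>0$ and $\nu\in(0,\frac12]$, bounded away from $0$ and $\infty$ as $n$ varies, such that for all $D\in\Omega$ and $N\in T$,
\begin{align}
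\norm{\cP_\Omega\cI D}_\infty&\ge\alpha\norm{D}_\infty,&\norm{\cP_T\cI N}_2&\ge\alpha\norm{N}_2,\label{eq:gain}\\
\norm{\cP_{\Omega^\perp}\cI D}_\infty&\le(1-2\nu)\alpha\norm{D}_\infty,&\norm{Q(\cI N)Q}_2&\le(1-2\nu)\alpha\norm{N}_2,\label{eq:irr}\\
\norm{\cI D}_2&\le\beta\norm{D}_2,&\norm{\cI N}_\infty&\le\beta\norm{N}_\infty.\label{eq:beta}
\end{align}
With $C=\nu\alpha/(\beta(2-\nu))$, we have $\xi\mu\le C^2/6$. Moreover $A\mu^2\epsilon_n\le\min(1,\sigma)$ for a sufficiently large constant $A$, which depends only on the bounds on $\alpha,\beta,\nu$ and, in Setting 1, on the bound in (A6').
\item[(A2)] $p_n=O(n^{1-a})$, where $0<a<1$.
\item[(A3)] $q_n'=O((\log n)^b)$, where $b\ge0$ is finite.
\item[(A4)] Whatever the penalty, every $\delta_n$-optimal oracle forward phase ends in a graph of degree at most $m_n$, where $\delta_n^{-1}=O(n^{d_1})$ and $0\le2d_1<a$. (In \cite{FNM}, $m_n$ is written $K_nq_n$.)
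\item[(A5)] If $|U|\le m_n$ and $\rho_{ij|U}\ne0$, then $|\rho_{ij|U}|\ge c_n$, where $c_n^{-1}=O(n^{d_2})$ and $0\le2d_2<a$. We may assume $c_n\le1$.
\item[(A6)] $\norm{K^{-1}}_2\le C_4$ and $\norm{K}_\infty\le C_5$ for constants $C_4,C_5$.
\item[(A6')] The sub-Gaussian norm of $X_O$ is bounded uniformly in $n$.
\end{description}

In \cite{FNM}, (A1) is stated by reference to the hypotheses of \cite[Theorem 4.1]{CPW}, with the Fisher information quantities treated as constants. Inequalities \eqref{eq:gain}--\eqref{eq:beta} are the conditions of \cite[Section 3.4]{CPW}, which are imposed there on all tangent spaces near $T$ as well. The last inequality in (A1) combines the sample size requirement $n\gtrsim\mu^4p$ (or $n\gtrsim\mu^4p\log p$) with a lower bound on $\sigma$ whose order is no larger than that required in \cite{CPW}. We do not use the lower bound on the non-zero entries of $K$, the upper bound on partial correlations, or the growth rate of $m_n$. The tuning parameters in the proof are
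\[
\gamma=\frac{C}{2\mu},\qquad \eta_n\asymp\mu\epsilon_n,\qquad \lambda_n=-\tfrac12\log(1-c_n^2/4).
\]

\section{Discussion}

Both stages are analysed deterministically. The distribution of the data matters only through a spectral norm bound on $\hat\Sigma-\Sigma$, which is why one proof serves both settings. Likewise, the second stage sees the first only through $\norm{K^{-1}}_2\norm{\hat K-K}_2$. Lemma \ref{lem:ges} therefore applies to any estimator of $K$ for which this product is less than $\min(c_n,\delta_n)/4$. We have not tried to remove the irrepresentability conditions \eqref{eq:irr} or to choose the tuning parameters from the data.

\appendix
\section{Proofs}\label{app}

\subsection{The Low-Rank plus Sparse Stage}

Assume (A1) and fix $\gamma=C/(2\mu)$. Taking $D=I$ in \eqref{eq:gain} and \eqref{eq:beta} gives $\alpha\le\norm{\Sigma}_2^2\le\beta$, so $C\le1/3$. Since $\xi\le C\gamma/3$ and $\beta C\le2\nu\alpha/3$, we obtain
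\begin{equation}\label{eq:const}
\gamma\le\gamma\mu\le1/6,\qquad \xi\le\gamma/9,\qquad \beta\mu\gamma\le\nu\alpha/3,\qquad \beta\xi\le\gamma\nu\alpha/3 .
\end{equation}

\begin{lemma}\label{lem:lrps}
There is $\theta>0$, depending only on the bounds on $\alpha,\beta,\nu$, with the following property. If $\norm{\hat\Sigma-\Sigma}_2\le\theta\gamma\eta$ and $0<\eta\le\theta\gamma\min(1,\sigma)$, then $\Phi$ has a unique minimiser, $\hat K\in\Omega$, and $\norm{\hat K-K}_\infty\le2\gamma\eta/\alpha$.
\end{lemma}

\begin{proof}
Put $s=\eta/(1-\nu)\le2\eta$ and consider the compact convex set
\[
\mathcal{B}=\{(D,N)\in\Omega\times T:\ \alpha\norm{D}_\infty\le\gamma s,\ \ \alpha\norm{N}_2\le s\}.
\]
On $\mathcal{B}$, \eqref{eq:muxi}, \eqref{eq:beta} and \eqref{eq:const} give
\begin{equation}\label{eq:cross}
\norm{\cI D}_2\le\nu s/3,\qquad\norm{\cI N}_\infty\le\gamma\nu s/3 .
\end{equation}
Below, $\theta$ is small and $O(\cdot)$ is a spectral norm bound whose constant depends only on the bounds on $\alpha,\beta,\nu$.

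\emph{Step 1: candidates.} Let $(D,N)\in\mathcal{B}$. As $N=O(\eta)$ and $\eta\le\theta\gamma\sigma$, the matrix $P(L+N)P$ has eigenvalues at least $\sigma/2$ on the range of $P$. Let $V$ be its pseudo-inverse, so that $\norm{V}_2\le2/\sigma$, and define
\[
\tilde K=K+D,\qquad\tilde L=(L+N)V(L+N)\succeq0,\qquad J=I-(L+N)V .
\]
From $(L+N)V=P+QNV$, $VQ=0$ and $QNQ=0$ we get
\[
\tilde L=L+N+QNVNQ,\qquad J=Q-QNV,\qquad J\tilde L=0,\qquad JQ=Q,\qquad QJ=J .
\]
Hence $J=Q+O(\theta\gamma)$, and $R:=\tilde K-\tilde L=\Sigma^{-1}+D-N+O(\theta\gamma\eta)$ with $D-N=O(\eta)$. So $R\succ0$. Expanding its inverse in a Neumann series and using $\eta^2\le\theta\gamma\eta$ gives
\[
G:=R^{-1}-\hat\Sigma=\cI N-\cI D+F,\qquad F=O(\theta\gamma\eta).
\]
Put $Y=G+\eta I=O(\eta)$ and $F'=QYQ-J^\top YJ=O(\theta\gamma\eta)$. Because $JQ=Q$, the matrix $F'$ lies in $T$. Now fix $\theta$ so small that, throughout $\mathcal{B}$,
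\begin{equation}\label{eq:rem}
\norm{F}_2,\ \norm{F'}_2\le\gamma\nu s/9,\qquad\norm{J-Q}_2\le\gamma .
\end{equation}

\emph{Step 2: a fixed point.} Let $Z\in\Omega$ be obtained by truncating the entries of $\tilde K+\cP_\Omega G$ to $[-\gamma\eta,\gamma\eta]$. By \eqref{eq:gain}, the equations
\[
\cP_\Omega\cI D'=\cP_\Omega(\cI N+F)-Z,\qquad \cP_T\cI N'=\cP_T(\cI D-F)-F'-\eta P
\]
define a continuous map $(D,N)\mapsto(D',N')\in\Omega\times T$. By \eqref{eq:gain}, \eqref{eq:cross} and \eqref{eq:rem},
\[
\alpha\norm{D'}_\infty\le\gamma s\Big(\frac\nu3+\frac\nu9+1-\nu\Big)\le\gamma s,\qquad
\alpha\norm{N'}_2\le s\Big(\frac{2\nu}3+\frac{2\nu}9+\frac\nu9+1-\nu\Big)=s .
\]
The map thus sends $\mathcal{B}$ into itself, and Brouwer's theorem gives a fixed point. There the two equations read
\[
\cP_\Omega G=Z,\qquad Y=J^\top YJ .
\]
The first says that $|G_{ij}|\le\gamma\eta$ and $G_{ij}\tilde K_{ij}=\gamma\eta|\tilde K_{ij}|$ on the support of $K$. The second gives $Y\tilde L=0$. Furthermore, \eqref{eq:irr}, \eqref{eq:cross} and \eqref{eq:rem} yield
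\[
\max\big\{\norm{\cP_{\Omega^\perp}G}_\infty/\gamma,\ \norm{QGQ}_2\big\}\le s(1-2\nu+\nu/3+\nu/9)<\eta .
\]
So $|G_{ij}|<\gamma\eta$ off the support of $K$, and $Y=J^\top(QYQ)J\succeq\kappa J^\top J$ for some $\kappa>0$.

\emph{Step 3: optimality and uniqueness.} Substituting $\hat\Sigma=R^{-1}-G$ gives
\[
\Phi(S,B)=\big[\tr\big((S-B)R^{-1}\big)-\log\det(S-B)\big]+\big[\gamma\eta\norm{S}_1-\tr(GS)\big]+\tr(YB).
\]
The first term is minimal exactly when $S-B=R$. The other two are non-negative and vanish at $(\tilde K,\tilde L)$. Hence this pair is a minimiser, and every minimiser $(S,B)$ has $S-B=R$, $S\in\Omega$ and $JB=0$. The difference $X=S-\tilde K=B-\tilde L$ then lies in $\Omega$ and satisfies $JX=0$, so that $X=\cP_TX+(Q-J)XQ$. Therefore
\[
\norm{X}_\infty\le(2\xi+\gamma)\norm{X}_2\le2\gamma\mu\norm{X}_\infty\le\norm{X}_\infty/3 .
\]
Thus $X=0$ and $\hat K-K=D$.
\end{proof}

The next lemma is needed only if $p_n$ does not tend to infinity.

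\begin{lemma}\label{lem:crude}
Every minimiser of $\Phi$ satisfies $\norm{(\hat K-\hat L)^{-1}-\hat\Sigma}_\infty\le\gamma\eta$ and $\norm{\hat K-K}_1\le5\norm{W}_1$, where $W=\hat K-\hat L-\Sigma^{-1}$.
\end{lemma}

\begin{proof}
The first bound is the first-order condition in $S$. Let $X=\hat L-L$, so that $\hat K=K+W+X$. The feasible pair $(K+W,L)$ has the same likelihood as $(\hat K,\hat L)$, so its penalty is no smaller. By the triangle inequality,
\[
\gamma\big(\norm{X}_1-2\norm{\cP_\Omega X}_1\big)+\tr X\le2\gamma\norm{W}_1 .
\]
As $QXQ\succeq0$, we have $\tr X\ge\norm{X}_*-2\norm{\cP_TX}_*$. Dualising \eqref{eq:muxi} gives $\norm{\cP_\Omega X}_1\le\mu\norm{X}_*$ and $\norm{\cP_TX}_*\le2\xi\norm{X}_1$. Hence $(\gamma-4\xi)\norm{X}_1+(1-2\gamma\mu)\norm{X}_*\le2\gamma\norm{W}_1$, and \eqref{eq:const} gives $\norm{X}_1\le4\norm{W}_1$.
\end{proof}

\subsection{The Greedy Search}

Call the addition or deletion of $i\to j$ \emph{null} if $\rho_{ij|U}=0$, where $U$ is the set of the other parents of $j$. Call a DAG an \emph{independence map} if $\mathcal{N}(0,K^{-1})$ satisfies all its d-separations. This depends only on its class.

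For an ordering $\pi$, let $\cG_\pi$ contain $i\to j$ when $i$ has a non-zero coefficient in the regression of $j$ on its predecessors. By \eqref{eq:faith}, this means that $i$ and $j$ are d-connected in $\cG$ given the other predecessors of $j$. If $\pi$ is a topological ordering of $\cH$, then by (G3) $\cH$ is an independence map exactly when $\cG_\pi\subseteq\cH$. In that case, regressing on predecessors and on parents gives the same coefficients, so
\begin{equation}\label{eq:null}
\text{the deletion of an edge of $\cH$ is null}\iff\text{the edge is not in $\cG_\pi$.}
\end{equation}
In particular, null deletions preserve independence maps.

\begin{lemma}\label{lem:graph}
Assume \eqref{eq:faith}.
\begin{itemize}
\item[(a)] If every addition to $\cH$ is null, then $\cH$ is an independence map.
\item[(b)] If $\cH$ is an independence map and no DAG in its class admits a null deletion, then $\cH$ is equivalent to $\cG$.
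\end{itemize}
\end{lemma}

\begin{proof}
(a) In a topological ordering $\pi$ of $\cH$, the residual of each variable given its parents is uncorrelated with all its predecessors. Hence $\cG_\pi\subseteq\cH$.

(b) Let $\Pi$ be the set of topological orderings of DAGs equivalent to $\cH$. By \eqref{eq:null}, each such DAG equals $\cG_\pi$ for each of its orderings $\pi$. From now on, ancestors are proper ancestors in $\cG$. An \emph{inversion} of $\pi$ is a pair of nodes of which the later is an ancestor of the earlier, and we then call the later node \emph{late}. Choose $\pi\in\Pi$ with the fewest inversions and, subject to this, with its first late node as early as possible.

If there are no inversions, $\pi$ is a topological ordering of $\cG$. Then $\cG_\pi=\cG$, by (G3) and because adjacent nodes are never d-separated, and we are done.

Otherwise let $w$ be the first late node, $v$ the node just before it, and $\Lambda$ the set of nodes up to and including $w$. The node $v$ is not an ancestor of any node of $\Lambda$. Indeed, $v$ is not late, and if it were an ancestor of $w$ it would be an ancestor of itself or of an earlier node, because $w$ is late. We claim that
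\begin{equation}\label{eq:covered}
\text{if $v\to w$ is an edge of $\cG_\pi$, then it is covered.}
\end{equation}
Let $\mathcal{M}$ be the moral graph of $\cG$ restricted to $\An(\Lambda)$. Since $w$ is late, $\An(\Lambda)=\An(\Lambda\setminus\{w\})$, so (G1) describes both parent sets in this one graph:
\begin{itemize}
\item an earlier node is a parent of $w$ in $\cG_\pi$ if and only if it is joined to $w$ by a walk in $\mathcal{M}$ with no interior node in $\Lambda$;
\item an earlier node is a parent of $v$ in $\cG_\pi$ if and only if it is joined to $v$ by a walk in $\mathcal{M}$ with no interior node in $\Lambda\setminus\{w\}$.
\end{itemize}
Since $v$ has no $\cG$-child in $\An(\Lambda)$, its neighbours in $\mathcal{M}$ are its $\cG$-parents, and these are pairwise adjacent.

Let $\omega$ be a walk witnessing $v\to w$, and let $x\in\Lambda\setminus\{v,w\}$. A walk witnessing $x\to w$, followed by $\omega$ reversed, witnesses $x\to v$. Conversely, take a walk witnessing $x\to v$. If it meets $w$, stop it at the first visit. If not, append $\omega$ and skip $v$, whose two neighbours on the walk are equal or adjacent. Either way we obtain a witness for $x\to w$. This proves \eqref{eq:covered}.

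By \eqref{eq:covered} and (G2), exchanging $v$ and $w$ in $\pi$ gives another ordering in $\Pi$. The exchange creates no inversion. If $w$ is an ancestor of $v$, it removes one. If not, $w$ is still late and has moved one place earlier. Both cases contradict the choice of $\pi$.
\end{proof}

\begin{lemma}\label{lem:ges}
Assume \eqref{eq:faith}, (A4) and (A5), and let $\lambda_n=-\frac12\log(1-c_n^2/4)$. If
$\zeta:=\norm{K^{-1}}_2\norm{\hat K-K}_2<\min(c_n,\delta_n)/4$, then $\hat{\mathcal{C}}=\mathcal{C}$.
\end{lemma}

\begin{proof}
We have $(1-\zeta)K\preceq\hat K\preceq(1+\zeta)K$. Inversion reverses this order and taking principal submatrices preserves it. So the marginal precision matrices $M,\hat M$ of any set of variables satisfy $(1-\zeta)M\preceq\hat M\preceq(1+\zeta)M$, and therefore
\[
|\hat M_{ij}-M_{ij}|\le\zeta\sqrt{M_{ii}M_{jj}}\qquad\text{for all }i,j .
\]
For the set $U\cup\{j\}$ we have $v_{j|U}=1/M_{jj}$, whence $|\log(\hat v_{j|U}/v_{j|U})|\le2\zeta$. For the set $U\cup\{i,j\}$ we have $\rho_{ij|U}=-M_{ij}/\sqrt{M_{ii}M_{jj}}$, whence $|t\hat\rho_{ij|U}-\rho_{ij|U}|\le\zeta$ for some $t\in[1-\zeta,1+\zeta]$. Thus, for all $i,j,U$,
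\begin{equation}\label{eq:unif}
|\hat g_{ij|U}-g_{ij|U}|\le2\zeta,\qquad|\hat\rho_{ij|U}-\rho_{ij|U}|\le2\zeta .
\end{equation}
The penalty $\lambda_n$ thresholds absolute partial correlations at $c_n/2$. By (A5) and \eqref{eq:unif}, in a class of degree at most $m_n$ the improving additions are exactly the non-null ones and the improving deletions exactly the null ones. This holds for $\hat K^{-1}$ as well as for $K^{-1}$.

Suppose that the forward moves made so far are the beginning of a $\delta_n$-optimal oracle forward phase. Completing that phase only adds edges, so the current degree is at most $m_n$ by (A4). The next move, if there is one, is therefore improving for the oracle, and by \eqref{eq:unif} it is within $4\zeta<\delta_n$ of the oracle's best. By induction, the forward phase ends in a class of degree at most $m_n$ in which every addition is null. This class consists of independence maps by Lemma \ref{lem:graph}(a).

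Degrees cannot increase in the backward phase. It therefore makes only null deletions, which preserve independence maps, and stops when none is left. Lemma \ref{lem:graph}(b) gives $\hat{\mathcal{C}}=\mathcal{C}$.
\end{proof}

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

By (A2), $\epsilon_n\to0$. Let $\bar\Sigma$ be $\hat\Sigma^{samp}$ in Setting 1 and $\hat\Sigma^\tau$ in Setting 2. Apply Section \ref{sec:conc} with $u=p^{-t}$, using (A6') or $\norm{\Sigma}_2^2\le\beta$. This gives a constant $C_0$ such that, for large $n$,
\begin{equation}\label{eq:conc}
\mathbb{P}\big(\norm{\bar\Sigma-\Sigma}_2>C_0t\epsilon_n\big)\le2p^{-t}\qquad(t\ge1).
\end{equation}
By (A6), $\norm{\Sigma^{-1}}_2\le\norm{K}_2\le C_5\mu$, and by (A1), $\mu\epsilon_n\le\sqrt{\epsilon_n/A}\to0$. So $\bar\Sigma\succ0$ with probability tending to one. On this event $\hat\Sigma=\bar\Sigma$ in both settings, because $\hat\Sigma^\tau$ has unit diagonal almost surely.

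Take $\eta_n=C_0\epsilon_n/(\theta\gamma)$. By (A1) with $A\ge4C_0/(\theta C)^2$, we have $\eta_n\le\theta\gamma\min(1,\sigma)$. We claim that
\begin{equation}\label{eq:rates}
\norm{\hat K-K}_\infty=O_P(\epsilon_n),\qquad\norm{\hat K-K}_2=O_P(\mu\epsilon_n).
\end{equation}
Passing to subsequences, we may suppose that $p_n\to\infty$ or that $p_n$ is bounded. In the first case, \eqref{eq:conc} with $t=1$ shows that Lemma \ref{lem:lrps} applies with probability tending to one. Together with \eqref{eq:muxi}, it gives \eqref{eq:rates}. In the second case, all the matrix norms are uniformly equivalent and $\Sigma^{-1}$ is bounded. The first bound of Lemma \ref{lem:crude} and \eqref{eq:conc} give $(\hat K-\hat L)^{-1}=\Sigma+O_P(\epsilon_n)$. Hence $W=O_P(\epsilon_n)$, and the second bound gives \eqref{eq:rates}. This proves the first assertion of each theorem.

Finally, assume (A3)--(A5). By \eqref{eq:rates}, (A2), (A6) and $\mu\le q_n'$,
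\[
\zeta=O_P\big(n^{-a/2}(\log n)^{b+1/2}\big)=o_P\big(\min(c_n,\delta_n)\big),
\]
since $d_1,d_2<a/2$. Lemma \ref{lem:ges} now gives $\mathbb{P}(\hat{\mathcal{C}}=\mathcal{C})\to1$. \qed

\begin{thebibliography}{99}
\bibitem{CPW} V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.} 40:1935--1967, 2012.
\bibitem{Chickering} D. M. Chickering. Optimal structure identification with greedy search. \emph{J. Mach. Learn. Res.} 3:507--554, 2002.
\bibitem{CM} D. M. Chickering and C. Meek. Selective greedy equivalence search: finding optimal Bayesian networks using a polynomial number of score evaluations. arXiv:1506.02113, 2015.
\bibitem{ET} S. Engelke and A. Taeb. Extremal graphical modeling with latent variables via convex optimization. arXiv:2403.09604, 2024.
\bibitem{FNM} B. Frot, P. Nandy and M. H. Maathuis. Robust causal structure learning with some hidden variables. \emph{J. R. Stat. Soc. B} 81:459--487, 2019. arXiv:1708.01151.
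\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory} 57:7221--7234, 2011.
\bibitem{LDLL} S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks} 20:491--505, 1990.
\bibitem{MA} I. Matzkevich and B. Abramson. Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. In \emph{Proc. UAI}, 1993.
\bibitem{MEH} Z. Meng, B. Eriksson and A. O. Hero. Learning latent variable Gaussian graphical models. arXiv:1406.2721, 2014.
\bibitem{NHM} P. Nandy, A. Hauser and M. H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. \emph{Ann. Statist.} 46:3151--3183, 2018.
\bibitem{Pena} J. M. Pe\~na. Finding consensus Bayesian network structures. \emph{J. Artificial Intelligence Res.} 42:661--687, 2011.
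\bibitem{PS} C. Peng and X. Shen. Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010, 2026.
\bibitem{RWRY} P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5:935--980, 2011.
\bibitem{RZ} Z. Ren and H. H. Zhou. Discussion: Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.} 40:1989--1996, 2012.
\bibitem{SWU} L. Solus, Y. Wang and C. Uhler. Consistency guarantees for greedy permutation-based causal inference algorithms. arXiv:1702.03530, 2017.
\bibitem{VP} T. Verma and J. Pearl. Equivalence and synthesis of causal models. In \emph{Proc. UAI}, 1990.
\bibitem{Vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, pages 210--268. Cambridge University Press, 2012.
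\bibitem{WZ} M. Wegkamp and Y. Zhao. Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. \emph{Bernoulli} 22:1184--1226, 2016.
\end{thebibliography}
\end{document}
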